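\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\spec}{\operatorname{sp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title[Perturbed regressions and the Marchenko--Pastur law]{Arbitrarily small smooth perturbations can destroy the constant regression characterization of the Marchenko--Pastur law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $X,Y$ be free, bounded, strictly positive and non-degenerate, and put $V=X+Y$, $U=V^{-1/2}XV^{-1/2}$. Szpojankowski proved that constant regressions of $U$ and $U^{-1}$ on $V$ force Marchenko--Pastur laws. We construct pairs in which $X$ has finite spectrum and the regressions of $U$ and $U^{-1}+e(U)$ are exactly constant, with $e$ arbitrarily small in $C^\infty$. The mean of $U$ and the support of $e$ approach $0$ as $e$ gets small. The same pairs work simultaneously for any finite list of real powers. It follows that strict convexity together with matrix convexity of a given finite order does not qualify a function to replace $u^{-1}$. We also show that every non-affine operator convex function can replace it.
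\end{abstract}
\maketitle

\section{Introduction}

Many characterizations of classical distributions have counterparts in Voiculescu's free probability \cite{Voi}. In both theories one usually starts from an independence property and then asks how little of it is needed to identify the distributions. A typical answer is that two conditional moments are enough.

The theorem of Lukacs \cite{Luk} is the model case. For independent, positive, non-degenerate $X$ and $Y$, the quotient $U=X/(X+Y)$ is independent of the sum only for gamma laws. It suffices that the regressions of $U$ and $U^2$ on the sum be constant \cite{LL}, or those of $U$ and $U^{-1}$ \cite{Wes}.

For free variables one takes $V=X+Y$ and $U=V^{-1/2}XV^{-1/2}$, and the gamma law gives way to the Marchenko--Pastur law. Bo\.zejko and Bryc \cite{BB} characterized this law by freeness of $U$ and $V$, and Szpojankowski \cite{Sz1} proved that it has this property. In \cite{Sz2} he showed that the two conditions
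\begin{equation}\label{reg}
\varphi(U\,|\,V)=c,\qquad \varphi(f(U)\,|\,V)=d,\qquad c,d\in\mathbb R,
\end{equation}
with $f(u)=u^{-1}$ already give the characterization. Later work treats unbounded variables \cite{EFS}, dual regressions \cite{SW}, and the Lukacs property for several summands \cite{EHH,ADNS}. The regression theorems in these papers concern particular moments of low order. We know of no earlier counterexample for a strictly convex $f$ in \eqref{reg}.

Here we ask how far the choice of $f$ can be relaxed. Call a continuous real function $f$ on $(0,1)$ \emph{characterizing} if \eqref{reg} forces Marchenko--Pastur laws whenever $X,Y$ are free, bounded, strictly positive and not both scalar. Strict convexity would be a natural sufficient condition, and one might at least expect functions very close to $u^{-1}$ to be characterizing.

Our main result, Theorem \ref{main}, refutes both expectations. There are $e_k\in C_c^\infty(0,1)$, tending to zero uniformly with all derivatives, such that $u^{-1}+e_k(u)$ is not characterizing. In the $k$-th counterexample $X$ takes only $k$ values, and both conditions \eqref{reg} hold exactly. The same pairs serve for every real power, so imposing finitely many further perturbed moment conditions does not restore the characterization. In these examples $c=k^{-30}$, and $e_k$ is supported near $c$. We make no such claim for fixed $c$ or for analytic perturbations.

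It follows that matrix convexity of any fixed order is insufficient (Corollary \ref{cor}). As a complement, Theorem \ref{oc} shows that a non-affine function which is matrix convex of all orders is characterizing. So, on the scale of matrix convexity, the theorem of \cite{Sz2} extends to operator convex functions and to no finite order.

The construction starts from Gauss quadrature for a Marchenko--Pastur law. Such moment matching is a familiar device in deconvolution problems, and it makes the regressions nearly constant. The main point is that the remaining error can be removed exactly. For small $c$ the spectrum of $U$ splits into separate pieces. On one piece the map $F\mapsto\varphi(F(U)|V)$ is described by a kernel close to the Cauchy kernel, and it can be inverted on analytic functions.

Section 2 fixes notation and proves three lemmas. Section 3 contains the statements and proofs of the results.

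\section{Preliminaries}

We work in a von Neumann algebra $\mathcal A$ with a faithful normal tracial state $\varphi$; see \cite{NS} for background. All variables are bounded, and strictly positive means positive and invertible. We write $\varphi(\cdot|V)$ for the conditional expectation onto the von Neumann algebra generated by $V$. Divided differences are denoted by $F[s,t]=(F(s)-F(t))/(s-t)$, $F[s,t,u]$, and so on, with the usual meaning at repeated points.

For free self-adjoint $X,Y$ with free cumulants $\mathcal R_j(X)$, $\mathcal R_j(Y)$, put
\[
A(g)=\sum_{j\ge1}\mathcal R_j(X)g^j,\qquad B(g)=\sum_{j\ge1}\mathcal R_j(Y)g^j,\qquad M_g=1+A(g)+B(g)-gV,
\]
where $V=X+Y$ and $g\in\C$ is small. The relation between the $r$-transform and the Cauchy transform reads
\begin{equation}\label{rG}
\varphi\big((1+A(g)-gX)^{-1}\big)=1.
\end{equation}
The variable $X$ has the Marchenko--Pastur law $\nu(\lambda,\alpha)$, where $\lambda,\alpha>0$, if $A(g)=\lambda\alpha g/(1-\alpha g)$. This law is never finitely supported.

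We use two standard estimates. The first comes from M\"obius inversion \cite[Lecture 13]{NS}:
\begin{equation}\label{cum}
|\mathcal R_j(X)|\le(16\|X-1\|)^j,\qquad j\ge2.
\end{equation}
The second is Voiculescu's inequality \cite{Voi} for free, centred, self-adjoint $Z_i$:
\begin{equation}\label{voi}
\Big\|\sum Z_i\Big\|\le\max\|Z_i\|+2\Big(\sum\varphi(Z_i^2)\Big)^{1/2}.
\end{equation}

The first lemma computes the trace of a product of two resolvents. Related formulas appear in \cite{BBGS,BBP}. The expansion in alternating words is the one used by Haagerup \cite{Haa} and Lehner \cite{Leh}. For an invertible $T=z+aX+bY$ with $z,a,b\in\C$, set
\[
\xi=-a\varphi(T^{-1}),\quad \eta=-b\varphi(T^{-1}),\quad A_T=-a\varphi(XT^{-1}),\quad B_T=-b\varphi(YT^{-1}).
\]

\begin{lemma}\label{two}
Suppose that $(z,a,b)$ is joined to a point $(z_0,0,0)$ by a path along which $T$ is invertible.

\emph{(i)} If $A$ extends holomorphically to a domain containing all values of $\xi$ along the path, then $A_T=A(\xi)$. The same holds for $B$, $\eta$ and $B_T$.

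\emph{(ii)} For $g\ne\xi,\eta$ in a neighbourhood of $0$ depending only on $X,Y$,
\[
\varphi(T^{-1}M_g^{-1})\Big(z+a\,\frac{A_T-A(g)}{\xi-g}+b\,\frac{B_T-B(g)}{\eta-g}\Big)=1.
\]
\end{lemma}

\begin{proof}
After clearing denominators, both assertions are identities between holomorphic functions of $(z,a,b)$. They are unchanged when $T$ is multiplied by a non-zero scalar. By the identity theorem it suffices to consider
\[
T=1+A(\xi)+B(\eta)-\xi X-\eta Y
\]
with small independent parameters $\xi,\eta$, since multiples of these coefficient triples fill a neighbourhood of $(z_0,0,0)$.

The elements $x=(1+A(\xi)-\xi X)^{-1}-1$ and $y=(1+B(\eta)-\eta Y)^{-1}-1$ are free and have small norm. They are centred by \eqref{rG}. We have $T=(1+x)^{-1}(1-xy)(1+y)^{-1}$, so
\[
T^{-1}=(1+y)\sum_{j\ge0}(xy)^j(1+x)
\]
is the sum of all alternating words in $x,y$, including the empty word. Hence $\varphi(T^{-1})=1$, and the two meanings of $\xi,\eta$ agree. Likewise $\varphi(T^{-1}(1+x)^{-1})=1$, which says that $A_T=A(\xi)$. By symmetry, (i) follows.

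The element $M_g^{-1}$ has the same expansion in letters $x',y'$, obtained by taking $\xi=\eta=g$. Put $p=\varphi(xx')$ and $q=\varphi(yy')$. By freeness, only pairs of words that are mirror images contribute to $\varphi(T^{-1}M_g^{-1})$. Their sum is $(1+p)(1+q)/(1-pq)$. Therefore
\[
\frac1{\varphi(T^{-1}M_g^{-1})}=\frac1{1+p}+\frac1{1+q}-1.
\]
Now $\xi(1+x')^{-1}-g(1+x)^{-1}=\xi(1+A(g))-g(1+A(\xi))$. Multiplying by $(1+x)(1+x')$ and applying $\varphi$ gives $1/(1+p)=1+A(\xi)-\xi A[\xi,g]$. Together with the analogous formula for $q$, this proves (ii).
\end{proof}

The case $T=M_g$ gives
\begin{equation}\label{lin}
g\,\varphi(XM_g^{-1})=A(g),\qquad g\,\varphi(YM_g^{-1})=B(g).
\end{equation}
As $g\neq0$ ranges over small numbers, $gM_g^{-1}$ ranges over the resolvents of $V$ near infinity. Suppose that $X,Y$ are strictly positive. Then $\varphi(U|V)=c$ is equivalent to $\varphi(X|V)=cV$, so \eqref{lin} yields
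\begin{equation}\label{first}
\varphi(U|V)=c\iff A=c(A+B).
\end{equation}
For $Z\in\mathcal A$ define, near $g=0$,
\[
\T[Z](g)=\frac{\varphi(ZV^{-1}M_g^{-1})}{\varphi(V^{-1}M_g^{-1})}.
\]
The identity $\T[Z]\equiv d$ means that $\varphi((Z-d)V^{j})=0$ for all $j\ge-1$. Thus
\begin{equation}\label{crit}
\varphi(Z|V)=d\iff\T[Z]\equiv d.
\end{equation}
If $aX+bY=V^{1/2}(aU+b(1-U))V^{1/2}$ is invertible, traciality gives
\begin{equation}\label{TU}
\T\big[(aU+b(1-U))^{-1}\big](g)=\frac{\varphi((aX+bY)^{-1}M_g^{-1})}{\varphi(V^{-1}M_g^{-1})}.
\end{equation}

Next we define the laws used in the construction. Fix $\sigma=10^{-3}$ and $\nu=\nu(\sigma^{-2},\sigma^2)$. This law has mean $1$, variance $\sigma^2$, support $[(1-\sigma)^2,(1+\sigma)^2]$, and $r$-transform
\[
r(g)=\frac1{1-\sigma^2g}.
\]
For $k\ge2$ let $\mu_k$ be its $k$-point Gauss quadrature. This is a probability measure with exactly $k$ atoms, all in the support of $\nu$. Its moments up to order $2k-1$ are those of $\nu$.

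\begin{lemma}\label{gap}
Distinct atoms of $\mu_k$ are at distance at least $\sigma k^{-4}$.
\end{lemma}

\begin{proof}
The atoms $x_1>\dots>x_k$ are the eigenvalues of the $k\times k$ Jacobi matrix of $\nu$. Its diagonal is $1,1+\sigma^2,\dots,1+\sigma^2$, and the entries next to the diagonal equal $\sigma$. Deleting the first row and column gives a tridiagonal Toeplitz matrix, and so does increasing the first diagonal entry to $1+\sigma^2$. By interlacing and monotonicity, for $j<k$,
\[
x_j\ge1+\sigma^2+2\sigma\cos\frac{j\pi}k,\qquad x_{j+1}\le1+\sigma^2+2\sigma\cos\frac{(j+1)\pi}{k+1}.
\]
The second angle exceeds the first by at least $\Delta=\pi/(k(k+1))$, and both lie in $[0,\pi]$. Hence $x_j-x_{j+1}\ge2\sigma(1-\cos\Delta)\ge4\sigma\Delta^2/\pi^2\ge\sigma k^{-4}$.
\end{proof}

The last lemma solves an integral equation whose kernel is a perturbed Cauchy kernel. The perturbation moves the pole, so we first change variables, as in the classical construction of Faber polynomials.

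\begin{lemma}\label{solve}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $P,Q$ be holomorphic on $\{1<|y|<8\}\times\{|v|<8\}$ with $|P|,|Q|\le\varepsilon_0$, and let
\[
K(y,v)=\frac{1+P(y,v)}{y-v+Q(y,v)}.
\]
For every bounded holomorphic $\psi$ on $\{|v|<5\}$ there is a holomorphic $E$ on $\{|y|<4\}$ such that $|E|\le4\sup|\psi|$ and
\[
\frac1{2\pi i}\oint_{|y|=3}E(y)K(y,v)\,dy=\psi(v),\qquad|v|<1.
\]
\end{lemma}

\begin{proof}
All implied constants are absolute. Let $1<|y|<6$. By Rouch\'e's theorem the denominator of $K$ has exactly one zero $v=\chi(y)$ in $|v|\le7$. This zero is simple, depends holomorphically on $y$, and satisfies $|\chi(y)-y|\le\varepsilon_0$. Thus
\[
K(y,v)=\frac{\varrho(y)}{\chi(y)-v}+H(y,v),\qquad \varrho(y)=\frac{1+P}{1-\partial_vQ}\,(y,\chi(y))=1+O(\varepsilon_0),
\]
with $H$ holomorphic for $|v|\le7$. We have $H=O(\varepsilon_0)$ on $|v|=7$, and hence also inside.

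Let $\phi$ be holomorphic on $|v|<5$ with $|\phi|\le1$, and put $\Phi=(\phi\circ\chi)\chi'/\varrho$. By Cauchy's estimates, $\Phi=\phi+O(\varepsilon_0)$ on $3/2\le|y|\le9/2$. Split its Laurent series as $\Phi=E_\phi+\Phi_-$, where $\Phi_-$ contains the negative powers. The Cauchy integrals over the two boundary circles give
\[
E_\phi=\phi+O(\varepsilon_0)\quad(|y|\le4),\qquad \Phi_-=O(\varepsilon_0)\quad(|y|\ge2).
\]
For $|v|<1$ the function $\Phi_-K$ is holomorphic on $3\le|y|\le7$. Consequently
\[
\oint_{|y|=3}E_\phi K\,dy=\oint_{|y|=3}\frac{\phi(\chi(y))\chi'(y)}{\chi(y)-v}\,dy+\oint_{|y|=3}\Phi H\,dy-\oint_{|y|=7}\Phi_-K\,dy.
\]
The first term on the right equals $2\pi i\,\phi(v)$. The other two are holomorphic and $O(\varepsilon_0)$ on the whole disc $|v|<5$. So $\phi\mapsto(2\pi i)^{-1}\oint_{|y|=3} E_\phi K\,dy$ defines a linear operator on $H^\infty(\{|v|<5\})$ at distance $O(\varepsilon_0)$ from the identity. For small $\varepsilon_0$ it has an inverse of norm at most $2$. Take $E=E_\phi$, where $\phi$ is the preimage of $\psi$.
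\end{proof}

\section{Main Results}

Call a continuous real function $f$ on $(0,1)$ \emph{admissible} if its restriction to some interval $(0,u_0)$ extends holomorphically to the sector $\{0<|u|<u_0,\ |\arg u|<\pi/4\}$, and satisfies $|f(u)|\le C|u|^{-L}$ there for some $C,L\ge0$. All real powers and the logarithm are admissible.

\begin{theorem}\label{main}
Let $k\ge2$ and $n=k^{30}$. Let $X_1,\dots,X_n$ be free, each with the $k$-point law $\mu_k$, and put
\[
X=X_1,\qquad Y=X_2+\dots+X_n.
\]
Then $X,Y$ are free and strictly positive, neither has a Marchenko--Pastur law, and $\varphi(U|V)=1/n$.

For every admissible $f$ and all $k\ge k_0(f)$ there are a real number $d_k$ and a real $C^\infty$ function $e_k$, supported in $[\frac1{2n},\frac2n]$, such that
\[
\varphi\big(f(U)+e_k(U)\,\big|\,V\big)=d_k
\]
and
\[
\sup_u|e_k^{(j)}(u)|\le C(f,j)\,20^{-k},\qquad j=0,1,2,\dots
\]
\end{theorem}

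\begin{proof}
We have $B=(n-1)A$. Since $X$ has finite spectrum, it is not Marchenko--Pastur, and therefore neither is $Y$. By \eqref{first}, $\varphi(U|V)=1/n$. From now on $k$ is large, and the constants in $O(\cdot)$ are absolute.

Put $S=V/n$, so that $nU=S^{-1/2}XS^{-1/2}$. Both $\|X-1\|$ and $\|S-1\|$ are at most $1/400$. Inequality \eqref{voi} gives
\begin{equation}\label{near}
\|S-1\|\le k^{-15},\qquad\|nU-X\|=O(k^{-15}).
\end{equation}
By \eqref{cum}, the cumulants of order $j\ge2$ of $\mu_k$ and of $\nu$ are bounded by $25^{-j}$. They coincide for $j<2k$. Hence $A$ is holomorphic on $|g|<25$, and $A(g)=gr(g)+O(25^{-k})$ for $|g|\le5$. It follows that
\begin{equation}\label{prod}
A[s,g]=r(s)r(g)+O(25^{-k}),\qquad|s|,|g|\le4.
\end{equation}

\emph{Step 1: the transform of a resolvent.} Let $\Gamma$ be the circle $|w-1|=1/2$, and let
\[
\Omega=\{w:\ |w-1|\le1/2,\ \operatorname{dist}(w,\spec X)\ge k^{-7}\}.
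\]
By Lemma \ref{gap}, $\Omega$ is path-connected. For $w\in\Omega$ put $t=w/n$ and
\[
T=wS-X=(t-1)X+tY.
\]
By \eqref{near}, $\|T^{-1}\|\le2k^7$. In the notation of Lemma \ref{two},
\[
\xi=(1-t)\varphi(T^{-1}),\qquad\eta=-t\varphi(T^{-1})=O(k^{-23}),\qquad A_T=(1-t)\varphi(XT^{-1}).
\]
If $w\in\Gamma$, then $\|T-(w-1)\|<1/100$. The segment from $w-1$ to $T$ thus consists of invertible elements, and $|\xi|,|\eta|\le3$ along it. Lemma \ref{two}(i) gives $A_T=A(\xi)$ on $\Gamma$. Continuing the path inside $\Omega$, where $\eta$ stays small, gives $B_T=B(\eta)$ on all of $\Omega$.

The same lemma, applied along the segment from $1$ to $S$, gives
\[
1/\varphi(S^{-1}M_g^{-1})=A[g_0,g],\qquad g_0=-\varphi(V^{-1})=O(1/n).
\]
From \eqref{TU} and Lemma \ref{two}(ii) we conclude that $\T[(w-nU)^{-1}](g)=\G(w,g)$ for $w\in\Omega$ and small $g$, where
\begin{equation}\label{G}
\G(w,g)=\frac{A[g_0,g]\,(\xi-g)}{(w-t)A[\eta,g]\,(\xi-g)-(1-t)(A_T-A(g))}.
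\end{equation}
We use this formula to define $\G$ as a meromorphic function of $g$ in the unit disc.

\emph{Step 2: the regression of $f(U)$ is nearly constant.} Let $w\in\Gamma$ and $|g|<1$. Since $A_T=A(\xi)$, formulas \eqref{G} and \eqref{prod} give
\[
\G(w,g)=\frac{A[g_0,g]}{(w-t)A[\eta,g]-(1-t)A[\xi,g]}=\frac{r(g_0)}{(w-t)r(\eta)-(1-t)r(\xi)}+O(25^{-k}).
\]
Both denominators are within $1/100$ of $w-1$, so $\G(w,\cdot)$ is holomorphic in the unit disc. The last fraction does not depend on $g$.

The function $f(w/n)$ is holomorphic near the disc $|w-1|\le1/2$ and bounded there by $C(2n)^L$. The circle $\Gamma$ encloses $\spec(nU)$. Therefore
\begin{equation}\label{defect}
\T[f(U)](g)=\frac1{2\pi i}\oint_\Gamma f(w/n)\,\G(w,g)\,dw=d_k+\psi(g).
\end{equation}
Here $d_k=\T[f(U)](0)$ is real, and $\psi$ is holomorphic in the unit disc with $|\psi|\le C(f)\,n^L25^{-k}$.

\emph{Step 3: the kernel near one atom.} Choose an atom $x$ of $\mu_k$ with mass $p\ge1/k$. Put $\varepsilon=k^{-5}$ and $\delta=\varepsilon\sigma^2xp$, so that $\frac12\sigma^2k^{-6}\le\delta\le k^{-5}$. Introduce the variables $y,v$ by
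\[
w=x-\delta y,\qquad g=\varepsilon v,\qquad1<|y|<8,\quad|v|<8.
\]
By Lemma \ref{gap}, every other atom is at distance at least $\frac12\sigma k^{-4}$ from $w$. Thus $w\in\Omega$, $\|(w-X)^{-1}\|\le1/\delta$, and
\[
\varphi((w-X)^{-1})=\frac p{w-x}+O(k^4)=-\frac{1+O(1/k)}{\varepsilon\sigma^2xy}.
\]
By \eqref{near}, $\|T^{-1}-(w-X)^{-1}\|=O(\delta^{-2}k^{-15})=O(k^{-3})$. Using $X(w-X)^{-1}=w(w-X)^{-1}-1$, we obtain
\[
\xi=-\frac{1+O(1/k)}{\varepsilon\sigma^2xy}=O(k^5),\qquad A_T=w\xi-1+O(k^{-3}).
\]
By \eqref{prod}, both $A[\eta,g]$ and $A[g_0,g]$ equal $r(g)+O(k^{-23})$. Also $A(g)=O(\varepsilon)$ and $r(g)=1+\sigma^2\varepsilon v+O(\varepsilon^2)$. So the denominator in \eqref{G} is
\[
1+w\xi\,(r(g)-1)+O(k^{-3})=1-\frac vy+O(1/k),
\]
and the numerator is $-\frac p{\delta y}(1+O(1/k))$. Both are holomorphic in $(y,v)$. Hence
\begin{equation}\label{K}
K(y,v):=-\frac\delta p\,\G(x-\delta y,\varepsilon v)=\frac{1+O(1/k)}{y-v+O(1/k)}
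\end{equation}
satisfies the hypothesis of Lemma \ref{solve} for large $k$.

\emph{Step 4: the exact correction.} Apply Lemma \ref{solve} to the function $v\mapsto-\psi(\varepsilon v)/p$. We get a holomorphic $E$ on $|y|<4$ with
\begin{equation}\label{E}
|E|\le C(f)\,k\,n^L25^{-k},\qquad\frac p{2\pi i}\oint_{|y|=3}E(y)K(y,v)\,dy=-\psi(\varepsilon v)\quad(|v|<1).
\end{equation}
Let $Z=(x-nU)/\delta$. Since $(y-Z)^{-1}=-\delta(w-nU)^{-1}$, Step 1 and \eqref{K} give
\[
\T[(y-Z)^{-1}](\varepsilon v)=pK(y,v)
\]
for $|y|=3$ and small $v$.

By \eqref{near}, every point of $\spec(nU)$ is within $O(k^{-15})$ of an atom of $\mu_k$. Thus $\spec Z$ avoids $1\le|y|\le8$. Fix a real $C^\infty$ function $\zeta$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$, and extend $\zeta E$ by zero to the real line. Then
\[
(\zeta E)(Z)=\frac1{2\pi i}\oint_{|y|=3}E(y)(y-Z)^{-1}\,dy.
\]
By \eqref{E}, $\T[(\zeta E)(Z)]=-\psi$ near $0$. Together with \eqref{defect} and \eqref{crit}, this shows that
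\[
\varphi\big(f(U)+(\zeta E)(Z)\,\big|\,V\big)=d_k.
\]
Taking self-adjoint parts gives the required regression with
\[
e_k(u)=\operatorname{Re}\,(\zeta E)\Big(\frac{x-nu}\delta\Big).
\]
This function is supported where $|nu-x|\le2\delta$. By Cauchy's estimates,
\[
\sup|e_k^{(j)}|\le C(f,j)\,(n/\delta)^j\,k\,n^L\,25^{-k}.
\]
Since $n$ and $1/\delta$ grow at most polynomially in $k$, the stated bound follows.
\end{proof}

Recall that $f$ is \emph{matrix convex of order $N$} on $(0,1)$ if it is convex, for the positive semidefinite order, on Hermitian $N\times N$ matrices with spectrum in $(0,1)$. It is \emph{operator convex} if this holds for every $N$.

\begin{corollary}\label{cor}
\emph{(a)} Let $f_1,\dots,f_l$ be admissible, for instance real powers, and let $N\in\mathbb N$ and $\varepsilon>0$. There are real functions $\tilde e_1,\dots,\tilde e_l\in C_c^\infty(0,1)$ of $C^N$ norm less than $\varepsilon$, and free strictly positive $X,Y$ with $X$ non-scalar and of finite spectrum, such that $U$ and all the $(f_i+\tilde e_i)(U)$ have constant regression on $V$.

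\emph{(b)} For every $N\ge2$ there is a $C^\infty$ function on $(0,1)$ which has positive second derivative, is matrix convex of order $N$, and is not characterizing.
\end{corollary}

\begin{proof}
Part (a) holds because the pairs in Theorem \ref{main} do not depend on $f$.

For (b) we use a criterion of Hein\"avaara \cite{Hei}, which completes work of Hansen and Tomiyama \cite{HT}. A function $f\in C^{2N}$ is matrix convex of order $N\ge2$ on an open interval if and only if
\[
H_f(u)=\Big(\frac{f^{(i+j)}(u)}{(i+j)!}\Big)_{i,j=1}^N
\]
is positive semidefinite at every point. For $f(u)=u^{-1/2}$ we have $H_f(u)=u^{-1/2}DH_0D$, where
\[
D=\operatorname{diag}\big((-u)^{-i}\big)_{i=1}^N,\qquad H_0=\Big(\int_0^1\frac{s^{i+j}\,ds}{\pi\sqrt{s(1-s)}}\Big)_{i,j=1}^N.
\]
The matrix $H_0$ is positive definite. For $0<u<1$ the least eigenvalue of $H_f(u)$ is at least that of $H_0$. Hence $H_{f+e_k}$ is positive definite on all of $(0,1)$ for large $k$, and $f+e_k$ is the required function.
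\end{proof}

Part (b) cannot be extended to operator convex functions. By the theorems of Bendat--Sherman and L\"owner (see \cite{BS}), if $f$ is operator convex on $(0,1)$ and $c\in(0,1)$, then
\begin{equation}\label{rep}
f(u)=f(c)+f'(c)(u-c)+\int\frac{(u-c)^2}{1-\tau(u-c)}\,m(d\tau)
\end{equation}
for a finite positive measure $m$ on $[-1/c,1/(1-c)]$. The function $u^{-1}$ of \cite{Sz2} corresponds to a point mass at $-1/c$. Since a general $f$ may be singular at $1$, we require $Y$ to be strictly positive as well as $X$.

\begin{theorem}\label{oc}
Let $f$ be operator convex on $(0,1)$ and not affine. Let $X,Y$ be free, strictly positive and not both scalar, and assume \eqref{reg}. Then $X$ and $Y$ have laws $\nu(c\lambda,\alpha)$ and $\nu((1-c)\lambda,\alpha)$ for some $\lambda,\alpha>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: an equation on a real interval.} Clearly $0<c<1$. Put $h=1+A+B$. By \eqref{first}, $A=c(h-1)$ and $B=(1-c)(h-1)$.

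For $T=1-s+sX$, both $\xi=-\varphi(sT^{-1})$ and $A_T=-\varphi(sXT^{-1})$ are analytic in $s\in[0,1]$ with negative derivatives. They satisfy $A_T=A(\xi)$ for small $s$. This continues $A$ analytically along $[-\varphi(X^{-1}),0]$, with $A'>0$. The same applies to $B$. So $h$, $A$ and $B$ are holomorphic near
\[
I=[-\max\{\varphi(X^{-1}),\varphi(Y^{-1})\},\,0],
\]
and $h'>0$ on $I$.

For $\tau\in[-1/c,1/(1-c)]$ put $a=1-(1-c)\tau\ge0$ and $b=1+c\tau\ge0$. Let $T=aX+bY$ and $G=\varphi(T^{-1})$, so that $\xi=-aG$, $\eta=-bG$ and $\xi-\eta=\tau G$. Along the segment from $1$ to $T$, the values of $\xi$ and $\eta$ stay in $I$ because inversion reverses order. Lemma \ref{two} applies, and $A_T+B_T=-1$ becomes
\begin{equation}\label{bal}
c\,h(\xi)+(1-c)\,h(\eta)=0.
\end{equation}
For $\tau=0$ this says that $h$ vanishes at $g_0=-\varphi(V^{-1})$, an interior point of $I$. For $\tau\ne0$ it shows that $g_0$ lies strictly between $\xi$ and $\eta$. The function
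\[
q(g)=\frac{g-g_0}{h(g)}
\]
is analytic and positive on $I$. We shall prove that it is affine.

Let $R=\T[(1-\tau(U-c))^{-1}]$. By \eqref{TU} and Lemma \ref{two},
\[
1/R(g)=q(g)\big(ca\,h[\xi,g]+(1-c)b\,h[\eta,g]\big).
\]
The right side is positive on $I$, and it continues $R$ along $I$. Using \eqref{bal}, $ca+(1-c)b=1$ and $a\eta=b\xi$, we get
\[
(g-\xi)(g-\eta)/R(g)=(g-g_0)(g+abG)+\kappa\,g\,q(g),
\]
where
\[
\kappa=c\tau h(\xi)=\tau^2\kappa_0,\qquad\kappa_0=c(1-c)G\,h[\xi,\eta]>0.
\]
Taking the divided difference at $\xi,\eta,g$ gives
\[
1/R(g)=\rho+\kappa gJ(g),\qquad J(g)=q[\xi,\eta,g],\qquad\rho=1/R(0)=|g_0|/G.
\]

Since $\T[U-c]=0$, the integrand of \eqref{rep}, evaluated at $U$, has transform $(R-1)/\tau^2$. Its increment between $0$ and $g$ is $-g\kappa_0J/(\rho(\rho+\kappa gJ))$. By continuity this also holds at $\tau=0$. The second regression therefore gives
\begin{equation}\label{eq}
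\int\frac{\kappa_0\,J(g)}{\rho\,(\rho+\kappa gJ(g))}\,m(d\tau)=0,
\end{equation}
first for small $g$, and then near $I$ by analyticity. Multiplying by $g-g_0$ and differentiating, we obtain
\begin{equation}\label{eq2}
\int\frac{\kappa_0\,Q(g)}{\rho\,(\rho+\kappa gJ(g))^2}\,m(d\tau)=0,\qquad Q=\rho\,\big((g-g_0)J\big)'-\kappa|g_0|J^2.
\end{equation}

\emph{Step 2: a tangent line.} We claim that $q$ has a tangent line $\ell$ at an interior point $g_*$ of $I$ such that either
\[
\text{(A)}\quad\ell\ge q\text{ on }I,\qquad\text{or}\qquad\text{(B)}\quad\ell\le q\text{ on }I\text{ and }\ell(g_0)>0.
\]
If $q$ reaches or exceeds its chord over $I$ at some interior point, an interior maximum of their difference gives (A). Otherwise let $\ell$ be an affine minorant of $q$ with the largest value at $g_0$. Then $\ell(g_0)\ge\min_Iq>0$. By maximality, $\ell$ touches $q$ at a point $\le g_0$ and at a point $\ge g_0$. These cannot both be endpoints, since the chord is not a minorant. This gives (B).

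\emph{Step 3: the line coincides with $q$.} Write $q(g)-\ell(g)=(g-g_*)^2\chi(g)$, so that $\chi$ has one sign on $I$. For $\tau\ne0$ put $\theta=(\xi-g_0)/(\xi-\eta)\in(0,1)$. At $g=g_*$ we have $J'=\chi[\xi,\eta]$ and
\[
J=\frac{(\xi-g_*)\chi(\xi)-(\eta-g_*)\chi(\eta)}{\xi-\eta},\qquad
\big((g-g_0)J\big)'=\theta\chi(\xi)+(1-\theta)\chi(\eta)=:\bar\chi.
\]
For $\tau=0$ put $\bar\chi=\chi(g_0)$; then $Q(g_*)=\rho\bar\chi$.

In case (A), $Q(g_*)\le\rho\bar\chi\le0$. In case (B), for $\tau\ne0$, the Cauchy--Schwarz inequality gives
\[
(\xi-\eta)^2J(g_*)^2\le\bar\chi\Big(\frac{(q-\ell)(\xi)}\theta+\frac{(q-\ell)(\eta)}{1-\theta}\Big)
=\bar\chi\Big(\frac{(\xi-\eta)^2}{\kappa G}-\frac{\ell(g_0)}{\theta(1-\theta)}\Big).
\]
The equality uses $(1-\theta)\xi+\theta\eta=g_0$ and the following consequence of \eqref{bal}:
\[
\frac{q(\xi)}\theta+\frac{q(\eta)}{1-\theta}=(\xi-\eta)\Big(\frac1{h(\xi)}-\frac1{h(\eta)}\Big)=\frac{\xi-\eta}{c\,h(\xi)}.
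\]
Since $\rho=|g_0|/G$ and $\ell(g_0)>0$, we get $Q(g_*)\ge0$, with strict inequality when $\bar\chi>0$.

In both cases \eqref{eq2} forces $\bar\chi=0$ for $m$-almost every $\tau$. For such $\tau$, the function $q-\ell$ vanishes at $\xi$ and $\eta$. When $\tau=0$ it has at least a double zero at $g_0$, because it has one sign. Hence
\[
J(g)=\frac{q(g)-\ell(g)}{(g-\xi)(g-\eta)}
\]
for $m$-almost every $\tau$. For small $g>0$ this denominator is positive. Since $m\ne0$, equation \eqref{eq} gives $q(g)=\ell(g)$ there, and so $q=\ell$ identically.

Thus $h$ is a M\"obius function with $h(0)=1$, that is, $A(g)+B(g)=\varphi(V)g/(1-\alpha g)$ for some real $\alpha$. The number $\alpha\varphi(V)$ is the variance of $V$, which is positive. Taking $\lambda=\varphi(V)/\alpha$ and recalling that $A=c(A+B)$ completes the proof.
\end{proof}

By \eqref{rep}, an operator convex function is holomorphic and $O(1/|u|)$ in the sector $|\arg u|<\pi/4$, $0<|u|<1/2$. It is therefore admissible. Theorems \ref{main} and \ref{oc} together show that every non-affine operator convex function is characterizing, and that each of them can be made non-characterizing by an arbitrarily small $C^\infty$ perturbation.

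\begin{thebibliography}{99}
\bibitem{ADNS} O. Arizmendi, J. A. Dom\'inguez-Molina, S. Nasu, N. Sakuma, \emph{A multivariate free Lukacs property, free Poisson integrals, and free Dirichlet mean laws}, arXiv:2612.25941.
\bibitem{BBGS} S. Belinschi, H. Bercovici, Y. Gu, P. Skoufranis, \emph{Analytic subordination for bi-free convolution}, arXiv:1702.01673.
\bibitem{BS} J. Bendat, S. Sherman, \emph{Monotone and convex operator functions}, Trans. Amer. Math. Soc. 79 (1955), 58--71.
\bibitem{BB} M. Bo\.zejko, W. Bryc, \emph{On a class of free L\'evy laws related to a regression problem}, J. Funct. Anal. 236 (2006), 59--77.
\bibitem{BBP} J. Bun, J.-P. Bouchaud, M. Potters, \emph{On the overlaps between eigenvectors of correlated random matrices}, arXiv:1603.04364.
\bibitem{EFS} W. Ejsmont, U. Franz, K. Szpojankowski, \emph{Convolution, subordination and characterization problems in noncommutative probability}, arXiv:1504.04736.
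\bibitem{EHH} W. Ejsmont, T. Hasebe, P. H\c{e}\'cka-J\c{e}draszczyk, \emph{On Shepp's property in free probability}, arXiv:2611.33960.
\bibitem{Haa} U. Haagerup, \emph{On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables}, Fields Inst. Commun. 12 (1997), 127--148.
\bibitem{HT} F. Hansen, J. Tomiyama, \emph{Differential analysis of matrix convex functions}, arXiv:math/0601290.
\bibitem{Hei} O. Hein\"avaara, \emph{Local characterizations for the matrix monotonicity and convexity of fixed order}, arXiv:1608.07516.
\bibitem{LL} R. G. Laha, E. Lukacs, \emph{On a problem connected with quadratic regression}, Biometrika 47 (1960), 335--343.
\bibitem{Leh} F. Lehner, \emph{On the computation of spectra in free probability}, arXiv:math/0008084.
\bibitem{Luk} E. Lukacs, \emph{A characterization of the gamma distribution}, Ann. Math. Statist. 26 (1955), 319--324.
\bibitem{NS} A. Nica, R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.
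\bibitem{Sz1} K. Szpojankowski, \emph{On the Lukacs property for free random variables}, arXiv:1403.5300.
\bibitem{Sz2} K. Szpojankowski, \emph{A constant regression characterization of a Marchenko--Pastur law}, arXiv:1503.00917.
\bibitem{SW} K. Szpojankowski, J. Weso\l owski, \emph{Conditional expectations through Boolean cumulants and subordination -- towards a better understanding of the Lukacs property in free probability}, arXiv:1907.10872.
\bibitem{Voi} D. Voiculescu, \emph{Addition of certain non-commuting random variables}, J. Funct. Anal. 66 (1986), 323--346.
\bibitem{Wes} J. Weso\l owski, \emph{A constant regression characterization of the gamma law}, Adv. Appl. Probab. 22 (1990), 488--490.
\end{thebibliography}
\end{document}
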